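# Source-channel separation in polynomial time and the existence of one-way functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The three parts of this paper concern one question. Can a joint source-channel architecture that runs in polynomial time be replaced by a separation architecture that is designed and run in polynomial time? Source letters have $\lambda$ bits. Sources, media and distortion functions can be simulated in time polynomial in $\lambda$, and random codes are permitted.

Part I shows that if one-way functions do not exist, the answer is yes for infinitely many $\lambda$, at sufficiently large polynomial block-lengths. It covers $J$ independent i.i.d. sources with bounded additive distortion functions, sent unicast over a medium with arbitrary memory. No bandwidth is added. If the original excess-distortion probabilities are at most an inverse polynomial $\varepsilon$, then the added distortion, the error probability and the change in the law of the medium's input are all $O(J\varepsilon)$. The system may have an unknown parameter. In that case the codes are designed from recorded runs, and the guarantee is on average over a samplable prior.

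Part II shows that if one-way functions exist, the answer is no. For a memoryless source and channel accessed as black boxes, uncoded transmission is lossless, while separation needs $\Omega(\lambda/\log\lambda)$ times the bandwidth. Under the decisional Diffie–Hellman assumption, a factor $\Omega(\lambda^{1-\kappa})$, for any fixed $\kappa>0$, is needed for a random system whose full description is public.

Part III shows unconditionally that a factor $O(\lambda/\log\lambda)$ suffices for memoryless point-to-point systems with black-box access, at any fixed tolerance. The first bound of Part II is therefore tight.

## I. Part I: separation without one-way functions

### A. Introduction to, and contribution of Part I

Shannon [1] proved that a bit interface between source and channel costs nothing in the limit of long blocks. Tian, Chen, Diggavi and Shamai [3] proved the same for independent unicast sources in memoryless networks. Agarwal, Mitter and Sahai [2] proved it for general, compound media by a reduction: a working architecture is treated as a black box, and a channel code is layered on it without changing the law of its input.

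That reduction searches exponentially large codebooks. When a source letter is an image or a second of speech, even a search over single letters is out of reach. The advantages of joint coding surveyed in [4] include better error exponents and better performance at finite block-length. The question here is whether computation alone can give joint coding an advantage that persists at long block-lengths. Parts I and II show that, in the model defined below, it can exactly when one-way functions exist.

Source coding and channel coding have each been studied under computational limits.

- Pseudorandom sources cannot be compressed efficiently [5]. Efficient compression of all samplable sources to their entropy is characterized by the absence of one-way functions [6].
- The correction of samplable additive errors is related to one-way functions in [7].
- A gap between computational and unrestricted quantum capacity is proved in [8].

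These results compare an efficient code with an information-theoretic limit. Separation compares two efficient architectures, both of which may be far from that limit. For example, a pseudorandom source is incompressible, but an efficient system that conveys it losslessly also conveys uniform bits.

Part I proves an efficient form of the covering-packing duality of [2]. The rate of a channel code is raised until its decoder begins to fail. The failure yields a source code of the *same* rate that succeeds with inverse polynomial probability. This code is then amplified until it almost always succeeds. No ergodicity of the medium is needed.

Several ingredients are borrowed. Codes built from random binning and conditional sampling follow Yassaee, Aref and Gohari [11]. Estimating probabilities by inverting hashes follows [12], and learning a hidden parameter by sampling its posterior follows [12], [13]. The change of measure in Appendix B is in the style of Marton [14]. The amplification uses the algorithm of [10].

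### B. Notation and definitions for Part I

Logarithms are to base 2. Total variation distance is $\mathrm{TV}$ and relative entropy is $\mathrm{KL}$. *Efficient* means computed by a uniform algorithm with fair coins in worst-case time polynomial in $\lambda$. Numerical parameters such as $n$ and $J$ are efficiently computable, polynomially bounded functions of $\lambda$. A *one-way function* is an efficiently computable function that every efficient algorithm inverts, on a random input, with only negligible probability.

An *efficient system* consists of the following.

- A parameter $\theta\in\{0,1\}^\tau$ is drawn from an efficiently samplable prior. It may be absent.
- There are $J$ flows, each with one sender and one receiver. The source word $X_j$ of flow $j$ has $n$ letters in $\{0,1\}^\lambda$. Given $\theta$, its letters are i.i.d. and efficiently samplable, and different sources are independent.
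- Flow $j$ has a known, efficiently computable distortion function $d_j$ on pairs of $\lambda$-bit letters, whose values are binary fractions in $[0,1]$. On words, $d_j$ is the average over the $n$ positions.
- A medium, which may depend on $\theta$, is connected to known modems, which do not. Both are efficient. Their interconnection is the *box* $B_\theta$, a random map $(X_1,\dots,X_J)\mapsto(Y_1,\dots,Y_J)$. Memory, interference, relaying and feedback inside the box are unrestricted.

As in [2], the joint architecture is assumed to meet an excess-distortion criterion. For levels $D_j\in[0,1]$,

$$
\Pr\big(d_j(X_j,Y_j)>D_j\mid\theta\big)\le\varepsilon
\quad\text{for all $j$ and all possible $\theta$.}\tag{1}
$$

A *record* is the list of all $X_j$ and $Y_j$ in one independent run with the true $\theta$. Its law is $P_\theta$.

A *designer* is an efficient algorithm that receives records and outputs a *design*. This consists of lengths $\ell_j$ and circuits for two kinds of code. Source code $j$ maps $X_j$ to $\ell_j$ bits, and those bits to a word $\hat Y_j$. The channel code carries an $\ell_j$-bit message for each flow over the medium. The two ends of a flow may share coins.

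The resulting architecture is *$\delta$-separated* if, on average over $\theta$ and the design:

- **(S1)** With probability at least $1-\delta$, the source codes achieve $d_j(X_j,\hat Y_j)\le D_j+\delta$ for every $j$.
- **(S2)** The maximum over messages of the probability that some message is decoded incorrectly is at most $\delta$.

It is *transparent* if, on the same average:

- **(S3)** The law of the medium's input, for the worst messages, is within $\delta$ in total variation of its law under the joint architecture.

Under (S1) and (S2), the concatenated codes achieve all the distortions $D_j+\delta$ with probability at least $1-2\delta$. Condition (S3) is the approximate form of the property by which [2] preserves resource consumption.

Two published results are used.

**Lemma I.1 (Impagliazzo and Luby [9]).** *Assume that one-way functions do not exist. For every efficiently samplable pair $(A,B)$ and every polynomial $p$, there is an efficient algorithm $\mathsf{Post}$ such that, for infinitely many $\lambda$,*
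$$\mathrm{TV}\big((A,B),(A,\mathsf{Post}(A))\big)\le 1/p(\lambda).$$

The left side will be called the *error* of $\mathsf{Post}$ in sampling $B$ given $A$.

**Lemma I.2 (Etesami, Mahloujifar and Mahmoody [10, Theorem 1.1]).** *Let $\mu$ be a product measure on $n$ coordinates and let $\mu(S)\ge\xi$. There is an algorithm, using samples from $\mu$ and a membership test for $S$, that runs in time $\mathrm{poly}(n/(\xi\varepsilon))$ and has the following property. On input $X\sim\mu$, with probability at least $1-\varepsilon$, it returns a point of $S$ that differs from $X$ in $O(\sqrt{n\ln(1/(\xi\varepsilon))})$ coordinates.*

### C. Optimality of separation in polynomial time over a general medium in the unicast setting

**Theorem I.3 (Optimality of separation).** *Assume that one-way functions do not exist. Let an efficient system satisfy (1) with $\varepsilon=1/K$, where $K\ge2$ is an integer, and let $n\ge\lambda^3K^7$. Then there is a designer that, for infinitely many $\lambda$, produces a transparent $\delta$-separated architecture with $\delta=20J\varepsilon$. Its channel code is layered on a single use of the box.*

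*Proof.* Throughout, $\lambda$ is large. Let $\rho\ge n\lambda$ be a polynomial bound on the number of coins needed to generate a record given $\theta$. Put

$$
s=\lceil2\lambda\sqrt{nK}\rceil,\qquad
\beta=\frac{\varepsilon}{4\rho^2},\qquad
\eta=\frac{\beta}{16},\qquad
N=2\tau K^2 .
$$

Split the $n$ positions into $K$ groups, each of size at most $2\varepsilon n$. Write $X^{(t)}$ for the word $X$ with group $t$ deleted.

Let $h$ be a uniformly random $\mathbb F_2$-linear map from $n\lambda$ bits to $2\rho$ bits, and let $h_m$ give its first $m$ output bits. Distinct words collide under $h_m$ with probability $2^{-m}$.

*Posterior samplers:* For each flow, with input $X$ and output $Y$, let $(Z,V)$ range over

$$(X,\emptyset),\quad (X,Y),\quad (Y,\emptyset),\quad (Y,X^{(t)})\ \ (1\le t\le K).$$

For each such pair and each $0\le m\le2\rho$, consider the task of sampling $Z$ given $(\theta,h,V,h_m(Z))$. Add one more task, that of sampling $\theta$ given $N$ records.

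There are polynomially many tasks. Apply Lemma I.1 to a randomly chosen task whose name is included in $A$. This gives one algorithm whose errors on all tasks sum to at most $\varepsilon\eta$, for infinitely many $\lambda$. Fix such a $\lambda$.

Call a parameter value *good* if it lies in the support of the prior and, conditioned on it, every hashing task has error at most $\eta$. By Markov's inequality, $\theta$ is good with probability at least $1-\varepsilon$.

*Learning the parameter:* The designer applies $\mathsf{Post}$ to $N$ records and obtains $\theta'$. Put $\gamma=\mathrm{TV}(P_\theta,P_{\theta'})$, with $\gamma=1$ if $\theta'$ is outside the support. Appendix C shows that

$$
\mathbb E\gamma\le2\varepsilon,\qquad \Pr(\theta'\text{ is not good})\le2\varepsilon.\tag{2}
$$

The rest of the design uses simulations of the system with parameter $\theta'$, and is carried out independently for each flow. Fix a good $\theta'$ and a flow, and drop the index $j$. Let $P$ be the law of $(X,Y)$ under $\theta'$. Define

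$$
H=H(X),\qquad \sigma(z|v)=-\log P(z|v),\qquad \imath(x;y)=\sigma(x)-\sigma(x|y).
$$

Every positive probability is at least $2^{-\rho}$, so $0\le\sigma\le\rho$ on the support. Write $\mathsf{Post}_{Z|V}(v,f)$ for the sampler's output on $V=v$ and hash prefix $f$, with $\theta'$ and $h$ suppressed.

*Choice of the message length:* The designer draws one pair $(X,h)$. It lets $\hat H$ be the least $m$ for which a run of $\mathsf{Post}_X(h_m(X))$ returns $X$. Next, it estimates each of the numbers

$$e(m)=\Pr\big(\mathsf{Post}_{X|Y}(Y,h_m(X))\ne X\big)$$

to within $\varepsilon$ by simulation. It lets $a$ be the least $m$ whose estimate is at most $5\varepsilon$. Either search returns $2\rho$ if it finds nothing. Finally, it sets

$$b=\min(\hat H-4s,\rho),\qquad \ell=\max(b-a,0).$$

Appendix A shows that, except with probability $3\varepsilon$,

$$
H-6s\le b\le H-2s,\qquad e(a)\le6\varepsilon,\qquad e(a-1)>4\varepsilon\ \text{ if }a>0.\tag{3}
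$$

Assume (3) from now on.

*Encoding and decoding for the channel-coding problem:* If $\ell=0$, the sender feeds a simulated source word to the box. Otherwise the two ends share a fresh $h$ and a uniform $W\in\{0,1\}^b$.

To send $M\in\{0,1\}^\ell$, the sender forms $T=W\oplus(0^a,M)$ and feeds $X'=\mathsf{Post}_X(T)$ to the box. The receiver applies $\mathsf{Post}_{X|Y}$ to the box output and the first $a$ bits of $W$, and obtains $\hat X$. It outputs the last $\ell$ bits of $h_b(\hat X)\oplus W$.

Appendix A shows that, for every $M$,

$$
\mathrm{TV}\big((h,T,X'),(h,h_b(X),X)\big)\le2\varepsilon.\tag{4}
$$

Under the second law in (4), decoding is correct whenever $\hat X=X$. When $(X,Y)\sim P$, this fails with probability $e(a)\le6\varepsilon$.

*Connection between channel-coding and source-coding:* By (3), the decoder would fail noticeably with one hash bit fewer. Appendix A deduces that

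$$
P(E)\ge\varepsilon,\qquad\text{where }E=\{d(X,Y)\le D,\ \imath(X;Y)\le\ell+8s\}.\tag{5}
$$

*Encoding and decoding for the source-coding problem:* Consider the following candidate codes, each using $\ell$ bits.

- The *null code* ignores the message and outputs an independent sample from $P_Y$.
- Code $(t,u)$, for $1\le t\le K$ and $0\le u\le\rho$, shares $h$ and a uniform $F\in\{0,1\}^u$. Its encoder draws $Y'=\mathsf{Post}_{Y|X^{(t)}}(X^{(t)},F)$ and sends bits $u+1,\dots,u+\ell$ of $h(Y')$. Its decoder appends these bits to $F$ and applies $\mathsf{Post}_Y$.

Appendix B deduces from (5) that some candidate satisfies

$$
\Pr\big(d(X,\hat Y)\le D+2\varepsilon\big)\ge\beta/16.\tag{6}
$$

For that candidate, a fraction at least $\beta/32$ of the settings of all its coins give a deterministic code with success probability at least $\beta/32$. The designer draws $\lceil32\lambda/\beta\rceil$ settings for every candidate, estimates each success probability to within $\beta/128$, and keeps the best. Except with probability $\varepsilon$, this gives a deterministic encoder $\alpha$ and decoder $\varphi$ for which

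$$S=\{x: d(x,\varphi(\alpha(x)))\le D+2\varepsilon\}$$

has $P_X(S)\ge\beta/64$.

Membership in $S$ can be tested efficiently. The final source encoder uses Lemma I.2 to move $X$ to a point $\tilde X\in S$, and sends $\alpha(\tilde X)$. With probability at least $1-\varepsilon$, this succeeds and changes $O(\sqrt{n\log\lambda})\le\varepsilon n$ letters. Hence

$$
\Pr\big(d(X,\varphi(\alpha(\tilde X)))>D+3\varepsilon\big)\le\varepsilon
\quad\text{for }X\sim P_X.\tag{7}
$$

*Wrapping up the proof:* The probability that $\theta'$ is not good, or that some design step fails for some flow, is at most $2\varepsilon+4J\varepsilon\le6J\varepsilon$. Fix $\theta$, $\theta'$ and a design for which none of this happens. Let $\mu_\theta$ be the joint law of the sources, so that $P_\theta=\mu_\theta B_\theta$.

By (7), some source code fails with probability at most $J\varepsilon+\gamma$ on the true sources.

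The flows use independent coins. So replacing the first law in (4) by the second, in all flows, costs at most $2J\varepsilon$. After this replacement the box input has law $\mu_{\theta'}$. The actual box input is therefore within $2J\varepsilon+\gamma$ of $\mu_\theta$. By data processing, the same bound holds for the medium's input.

After the replacement, the box input and output have joint law $\mu_{\theta'}B_\theta$, and

$$
\mathrm{TV}(\mu_{\theta'}B_\theta,P_{\theta'})
\le\mathrm{TV}(\mu_{\theta'},\mu_\theta)+\mathrm{TV}(P_\theta,P_{\theta'})\le2\gamma .
$$

Thus, for any messages, a decoding error occurs with probability at most $2J\varepsilon+2\gamma+6J\varepsilon$.

Now average, use (2), and add the probability $6J\varepsilon$ of a failed design. The bounds for (S1), (S2) and (S3) are $9J\varepsilon$, $18J\varepsilon$ and $10J\varepsilon$. ∎

### D. Discussion and recapitulation for Part I

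The assumption on one-way functions enters only through Lemma I.1. The rest is an unconditional polynomial-time reduction from separation to posterior sampling, valid at every large $\lambda$ where the sampler is accurate.

The statement differs from that of [2] in two further respects. The guarantee is averaged over a prior, whereas [2] treats the worst medium in a set. Also, both codes are designed from the given joint architecture, and the source code is not claimed to attain the rate-distortion function. Once designed, the source code works over any bit pipe and the channel code works for any messages.

## II. Part II: failure of separation with one-way functions

### A. Introduction to, and contribution of Part II

Part II shows that the assumption of Theorem I.3 is necessary. All three examples are memoryless and point-to-point, so Shannon's theorem applies to them when computation is unlimited. In each, uncoded transmission has distortion zero.

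The first example adapts an argument of Dedić, Itkis, Reyzin and Russell [17]. They show that a steganographic encoder that can only select among samples conveys logarithmically many bits per sample. The second uses the incompressibility of pseudorandom strings [5]. The third uses the lossy functions of Peikert and Waters [18], and hides nothing from the designer.

### B. Notation and definitions for Part II

There is one flow, $D=0$, and the medium is a memoryless channel. The joint architecture uses the channel once per source letter. A separation architecture may use it $n'$ times for $n$ letters, and need not be layered on the given modems. The ratio $n'/n$ is its *bandwidth factor*.

With *black-box access*, the designer and all encoders and decoders may draw source samples and try the channel on inputs of their choice, for the true $\theta$. These calls convey nothing between the two ends. A polynomial bound on their total number is denoted by $q$.

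If one-way functions exist, so do pseudorandom generators of any polynomial stretch [15] and pseudorandom functions [16].

A *$(k,w)$-lossy family* consists of efficiently computable functions $f_\theta:\{0,1\}^k\to\{0,1\}^{\lambda-k}$ and two efficiently samplable, computationally indistinguishable laws for $\theta$. Under the first law, $f_\theta$ is injective with probability $1-o(1)$. Under the second, its range has at most $2^w$ elements.

### C. Suboptimality of separation in polynomial time over a memoryless channel

**Lemma II.1 (Packing and covering counts).** *Let a random variable $\Gamma$ determine the length $\ell$ and a deterministic decoder.*

*(a) Suppose that, given $\Gamma$, the message is uniform on $\{0,1\}^\ell$. Let $\Gamma$ determine a set $\mathcal R$ of at most $2^c$ received words. Then*
$$\Pr(\text{decoding is correct, the received word is in }\mathcal R,\ \ell>c+4)\le1/16.$$

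*(b) Suppose that, given $\Gamma$, the $n$ letters to be reproduced are independent, with point masses at most $2^{-k}$. Then*
$$\Pr\big(\text{at least half are reproduced exactly},\ \ell<n(k/2-1)-4\big)\le1/16.$$

*Proof.* Fix $\Gamma$. In (a), the decoder outputs at most $2^c$ of the $2^\ell$ messages on $\mathcal R$. In (b), it has at most $2^\ell$ outputs. Each agrees with the target word in at least half the positions with probability at most $2^n2^{-kn/2}$. ∎

The lemma is used as follows. Consider a $1/5$-separated architecture under an exact-match distortion function. Suppose that its received word lies in $\mathcal R$ with probability at least $4/5$, and that both bounds of the lemma hold up to $o(1)$. Then

$$
\Pr(\ell>c+4)\le\tfrac25+\tfrac1{16}+o(1),\qquad
\Pr\big(\ell<n(k/2-1)-4\big)\le\tfrac15+\tfrac1{16}+o(1).
$$

For large $\lambda$ these sum to less than one. Some value of $\ell$ avoids both events, and therefore

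$$
n(k/2-1)\le c+8.\tag{8}
$$

**Theorem II.2 (Black-box access).** *Assume that one-way functions exist. There is an efficient memoryless system, with a hidden parameter, for which uncoded transmission is lossless and the following holds. For every designer with black-box access and all large $\lambda$, a $1/5$-separated architecture must satisfy*
$$n'\log(q+1)\ge n\big(\lfloor\lambda/2\rfloor/2-1\big)-8 .$$
*In particular, its bandwidth factor is $\Omega(\lambda/\log\lambda)$, with a constant depending on the designer.*

*Proof.* Put $k=\lfloor\lambda/2\rfloor$. Let $\theta$ be the key of a pseudorandom function $F_\theta:\{0,1\}^k\to\{0,1\}^{\lambda-k}$. A source letter is $(r,F_\theta(r))$ with $r$ uniform. The channel passes inputs of this form unchanged and maps all others to $0^\lambda$. The distortion is $\mathbf 1\{x\ne y\}$.

Draw in advance the $q$ source samples that may be requested, assigning a separate segment to each algorithm. Call this list the *tape*. Let $\Gamma$ consist of the function, the tape and all coins. Lemma II.1(b) applies directly.

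Let $\mathcal R$ be the set of words whose letters are on the tape or equal to $0^\lambda$. Lemma II.1(a) applies with $c=n'\log(q+1)$. It remains to show that, for a uniform message, the received word lies in $\mathcal R$ with probability $1-o(1)$.

First replace $F_\theta$ by a uniformly random function. Consider a modified run in which the channel passes only letters on the tape. This run is independent of the function's values away from the tape. So the probability that one of its at most $q+n'$ channel inputs is a valid letter not on the tape is at most $(q+n')2^{-k}$. Unless this happens, the modified and actual runs coincide.

The whole experiment, including the test for membership in $\mathcal R$, is efficient given an oracle for the function. Restoring $F_\theta$ therefore changes the probability negligibly. Now (8) gives the theorem. ∎

**Theorem II.3 (Transparency).** *Assume that one-way functions exist. There is an efficient lossless system, with no parameter and a noiseless channel, for which no designer produces a transparent $1/5$-separated architecture with $n'=n$ for infinitely many $\lambda$.*

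*Proof.* Let a source letter be the output of a pseudorandom generator that stretches $\lceil\sqrt\lambda\rceil$ bits to $\lambda$ bits. The channel and modems are identity maps, and the distortion is $\mathbf 1\{x\ne y\}$.

Let $\mathcal R$ be the support of the source word, so that $c=n\lceil\sqrt\lambda\rceil$. By (S3), the received word lies in $\mathcal R$ with probability at least $4/5$. Lemma II.1(a) applies, with $\Gamma$ consisting of all coins.

Lemma II.1(b) holds with $k=\lambda$ when the source code is run on uniform letters. Its event is efficiently testable. By a hybrid argument over the $n$ letters, the bound holds up to $o(1)$ on the actual source. Then (8) reads $n(\lambda/2-1)\le n\lceil\sqrt\lambda\rceil+8$, which is false for large $\lambda$. ∎

**Theorem II.4 (A public system).** *Assume that a $(k,w)$-lossy family exists. There is an efficient memoryless system, with a random parameter $\theta$, for which uncoded transmission has distortion zero and the following holds. For every designer, even one that is given $\theta$, and all large $\lambda$, a $1/5$-separated architecture must satisfy*
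$$n'w\ge n(k/2-1)-8 .$$

*Proof.* Draw $\theta$ from the injective law. A source letter is $(r,f_\theta(r))$ with $r$ uniform. The channel maps $r$ to $f_\theta(r)$. The distortion is $d((r,v),y)=\mathbf 1\{y\ne v\}$, with padding to $\lambda$ bits understood. Sending $r$ gives distortion zero.

Let $\Gamma$ consist of $\theta$ and all coins. When $f_\theta$ is injective, the letters $f_\theta(r)$ have point masses $2^{-k}$. So Lemma II.1(b) holds up to $o(1)$.

Let $\mathcal R$ be the set of all possible received words and put $c=n'w$. Consider the following efficient test on $\theta$. Run the designer, send a uniform message over a simulation of the channel, and accept if decoding is correct and $\ell>c+4$.

Under the lossy law $|\mathcal R|\le2^c$, so the test accepts with probability at most $1/16$ by Lemma II.1(a). By indistinguishability, it accepts with probability at most $1/16+o(1)$ under the injective law. Now (8) applies. ∎

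For a concrete instance, take a group $\langle g\rangle$ of prime order $p$ whose elements have $O(w)$ bits, where $w=\lceil\log p\rceil$. Let $\theta=g^A$ be an $m\times m$ matrix of uniform group elements. For a vector $r$ of $m$ integers with $w-1$ bits each, put

$$f_\theta(r)=\Big(\prod_{j}\theta_{ij}^{\,r_j}\Big)_{i\le m}=g^{Ar}.$$

This is injective unless $A$ is singular, which has probability at most $2/p$. Under the decisional Diffie–Hellman assumption, $\theta$ is indistinguishable from $g^A$ with $A$ random of rank one [19]. In that case the range has at most $p$ elements.

Fix $0<\kappa<1$, and take $w=\Theta(\lambda^\kappa)$ and $m=\Theta(\lambda^{1-\kappa})$. Theorem II.4 gives a bandwidth factor $\Omega(\lambda^{1-\kappa})$. Neither the source nor the channel uses a secret.

**Corollary II.5 (Characterization).** *The following statements are equivalent. In the last three, systems are assumed to satisfy (1) with $\varepsilon=1/K$ and $n\ge\lambda^3K^7$.*

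1. *One-way functions do not exist.*
2. *The conclusion of Theorem I.3 holds for every efficient system.*
3. *It holds, with transparency omitted, for every efficient memoryless point-to-point system.*
4. *It holds, with transparency included, for every efficient memoryless point-to-point system that has no parameter.*

*Proof.* Theorem I.3 gives $1\Rightarrow2$, and statement 2 implies statements 3 and 4. If one-way functions exist, take $J=1$, $K=100$ and $n=\lambda^3K^7$, so that $\delta=1/5$. Theorem II.2 refutes statement 3, and Theorem II.3 refutes statement 4. ∎

### D. Discussion and recapitulation for Part II

The lower bounds hold at every polynomial block-length, so longer blocks do not remove the loss. They limit the time spent designing the codes as well as the time spent running them. The examples are cryptographic constructions, and no claim is made about any particular physical channel.

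One case is not settled. For a fully public system, without the transparency requirement, Theorem I.3 shows that failure of separation needs one-way functions, and Theorem II.4 shows that lossy functions suffice. Whether one-way functions alone suffice there is left open.

## III. Part III: How much can separation lose?

### A. Introduction to, and contribution of Part III

In the covering-packing argument of [2], a single probability controls both source coding and channel coding. For codebooks of polynomial size, an argument of this kind can be run efficiently. Part III uses it to show that Theorem II.2 gives the largest possible order of loss for memoryless systems.

### B. Notation and definitions for Part III

The setting is that of Part II, with black-box access and any $D\in[0,1]$. The box acts independently on each letter, and $(X,Y)$ now denotes one input letter and its output. Given $\theta$, put

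$$\Delta_M=\mathbb E\min_{i\le M}d(X,Y_i'),$$

where the $Y_i'$ are independent copies of $Y$, independent of $X$.

### C. A bound on the loss from separation over a memoryless channel

**Theorem III.1.** *Fix $\delta\in(0,1)$. Let an efficient memoryless point-to-point system satisfy $\mathbb E[d(X,Y)\mid\theta]\le D$ for every $\theta$, and let $n\ge\lambda$. There is a designer with black-box access that, for all large $\lambda$, produces a $\delta$-separated architecture with bandwidth factor $O_\delta(\lambda/\log\lambda)$.*

*Proof.* The designer estimates $\Delta_1$ and $\Delta_\lambda$ to within $\delta/8$ and compares the estimates with $D+3\delta/8$. With probability $1-o(1)$, it thereby selects one of the three cases below whose condition is true.

All codebook samples are drawn afresh by the designer for each letter or channel use. In each case, (S1) follows from Hoeffding's inequality. Messages are added to a shared uniform string, so maximal and average error probabilities coincide.

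*Case 1: $\Delta_1\le D+\delta/2$.* Nothing is sent. The decoder outputs independent samples of $Y$.

*Case 2: $\Delta_1\ge D+\delta/4$ and $\Delta_\lambda\le D+\delta/2$.* Each source letter is described by the index of the best of $\lambda$ samples of $Y$. This costs $\lceil\log\lambda\rceil$ bits per letter.

To send a bit $v$, take two source samples $X_0,X_1$ and feed $X_v$ to the box. The receiver outputs 1 with probability $\frac12\big(1+d(X_0,Y)-d(X_1,Y)\big)$. It is correct with probability at least $\frac12(1+\Delta_1-D)\ge\frac12+\frac\delta8$, independently across uses.

Repetition with majority vote, followed by a Justesen code [20], gives error probability $o(1)$ with $O_\delta(1)$ uses per bit. The bandwidth factor is $O_\delta(\log\lambda)$.

*Case 3: $\Delta_\lambda\ge D+\delta/4$.* The source encoder runs the box on each letter, using its black-box access, and takes the $\lambda$-bit output as the description.

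Let $m$ be a power of two with $\sqrt\lambda/2<m\le\sqrt\lambda$. Each channel use has source samples $X_1,\dots,X_m$ and independent output samples $Y_1',\dots,Y'_\lambda$. The symbol $v$ is sent by feeding $X_v$ to the box. Say that an index $j$ *passes* if the received letter $Y$ satisfies

$$d(X_j,Y)<\min_{i\le\lambda}d(X_j,Y_i').$$

Since $d$ takes values in $[0,1]$, index $v$ passes with probability at least $\Delta_\lambda-D\ge\delta/4$. For $j\ne v$, the letters $Y,Y_1',\dots,Y_\lambda'$ are i.i.d. and independent of $X_j$. So $j$ passes with probability at most $1/(\lambda+1)$.

The receiver outputs the passing index if it is unique, and an erasure otherwise. The result is correct with probability at least $\delta/4-\lambda^{-1/2}$ and wrong with probability at most $\lambda^{-1/2}$.

Use a Reed–Solomon code over $\mathbb F_m$ of length $m$ and dimension $\lfloor\delta m/8\rfloor$. It is decoded efficiently whenever the correct symbols outnumber the wrong ones by at least its dimension. By Hoeffding's inequality, each of the polynomially many codewords fails with probability $e^{-\Omega(\delta^2\sqrt\lambda)}$. The rate is $\Omega(\delta\log\lambda)$ bits per use, which gives the stated bandwidth factor. ∎

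## IV. Recapitulation

Consider efficient memoryless point-to-point systems with black-box access, a fixed tolerance $\delta\le1/5$, and sufficiently large polynomial block-lengths.

- If one-way functions do not exist, bandwidth factor 1 suffices for infinitely many $\lambda$. This follows from Theorem I.3 with $K\ge21/\delta$, because Hoeffding's inequality turns mean distortion $D$ into (1) at level $\min(D+\varepsilon,1)$.
- If one-way functions exist, the worst-case bandwidth factor has order $\lambda/\log\lambda$, by Theorems II.2 and III.1.

By Corollary II.5, the same condition decides whether separation holds in polynomial time for general efficient media in the unicast setting.

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, part 4, pp. 142–163, 1959.

[2] M. Agarwal, S. Mitter and A. Sahai, "A universal, operational theory of unicast multi-user communication with fidelity criteria," arXiv:1302.5860, 2013.

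[3] C. Tian, J. Chen, S. N. Diggavi and S. Shamai, "Optimality and approximate optimality of source-channel separation in networks," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] D. Gündüz, M. A. Wigger, T.-Y. Tung, P. Zhang and Y. Xiao, "Joint source-channel coding: Fundamentals and recent progress in practical designs," arXiv:2409.17557, 2024.

[5] A. V. Goldberg and M. Sipser, "Compression and ranking," *SIAM J. Comput.*, vol. 20, 1991.

[6] S. Hirahara, Z. Lu and M. Nanashima, "Optimal coding for randomized Kolmogorov complexity and its applications," *FOCS*, 2024.

[7] K. Yasunaga, "Error correction by structural simplicity: Correcting samplable additive errors," *Comput. J.*, vol. 62, 2019.

[8] J. J. Meyer, J. Rizzo, A. Raza, L. Leone, S. Jerbi and J. Eisert, "The computational two-way quantum capacity," arXiv:2601.15393, 2026.

[9] R. Impagliazzo and M. Luby, "One-way functions are essential for complexity based cryptography," *FOCS*, 1989.

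[10] O. Etesami, S. Mahloujifar and M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," *SODA*, 2020; arXiv:1907.05401.

[11] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] R. Impagliazzo and L. A. Levin, "No better ways to generate hard NP instances than picking uniformly at random," *FOCS*, 1990.

[13] M. Naor and G. N. Rothblum, "Learning to impersonate," *ICML*, 2006.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[15] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, vol. 28, 1999.

[16] O. Goldreich, S. Goldwasser and S. Micali, "How to construct random functions," *J. ACM*, vol. 33, 1986.

[17] N. Dedić, G. Itkis, L. Reyzin and S. Russell, "Upper and lower bounds on black-box steganography," *J. Cryptology*, vol. 22, pp. 365–394, 2009.

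[18] C. Peikert and B. Waters, "Lossy trapdoor functions and their applications," *STOC*, 2008.

[19] D. Boneh, S. Halevi, M. Hamburg and R. Ostrovsky, "Circular-secure encryption from decision Diffie-Hellman," *CRYPTO*, 2008.

[20] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A. Error analysis for the channel code: proofs of (3), (4) and (5)

*Recovery from a hash:* Let $\hat Z=\mathsf{Post}_{Z|V}(V,h_m(Z))$. For every $w\ge0$,

$$
\Pr\big(\hat Z\ne Z,\ \sigma(Z|V)\le m-w\big)\le2^{-w}+\eta.\tag{9}
$$

To see this, fix $(z,v,h)$. An exact posterior sampler returns a word other than $z$ with probability at most

$$\frac{1}{P(z|v)}\sum_{z'\ne z}P(z'|v)\,\mathbf 1\{h_m(z')=h_m(z)\}.$$

The mean of this over $h$ is at most $2^{\sigma(z|v)-m}$. Replacing the exact sampler by $\mathsf{Post}$ costs at most $\eta$, which proves (9).

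When $V=\emptyset$, at most $2^m$ words can be recovered for each $h$ and each setting of the sampler's coins. Hence

$$
\Pr\big(\hat Z=Z,\ \sigma(Z)\ge m+w\big)\le2^{-w}.\tag{10}
$$

*Concentration:* The self-information of a $\lambda$-bit letter exceeds $\lambda+w$ with probability at most $2^{-w}$. Its second moment is therefore at most $(\lambda+3)^2\le4\lambda^2$. By Chebyshev's inequality,

$$
P\big(|\sigma(X)-H|>s\big)\le4n\lambda^2/s^2\le\varepsilon.\tag{11}
$$

*Proof of (3):* Apply (9) and (10) with $w=\lambda$ to the search for $\hat H$. Except with probability $(2\rho+1)(2^{1-\lambda}+\eta)\le\varepsilon$, every attempt with $m\le\sigma(X)-\lambda$ fails and every attempt with $m\ge\sigma(X)+\lambda$ succeeds. In that case $|\hat H-\sigma(X)|\le\lambda+1\le s$.

With (11), this gives $|\hat H-H|\le2s$ except with probability $2\varepsilon$. Since $H\le\rho$, the bounds on $b$ follow.

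Polynomially many simulations make all the estimates of $e(m)$ accurate except with probability $\varepsilon$. By (9), $e(2\rho)\le2^{-\rho}+\eta\le\varepsilon$, so the search for $a$ succeeds. Its definition gives the remaining two inequalities.

*Proof of (4):* By (11), conditioning on $\sigma(X)\ge H-s$ changes the law of $X$ by at most $\varepsilon$. The conditioned law has point masses at most $2^{1+s-H}$. By the leftover hash lemma [15] and (3),

$$
\mathrm{TV}\big((h,h_b(X)),(h,T)\big)\le\varepsilon+\tfrac12\sqrt{2^{\,b+1+s-H}}\le\varepsilon+2^{-s/2}.
$$

Appending the output of $\mathsf{Post}_X$ to both sides does not increase this distance. The resulting law on the left is within $\eta$ of that of $(h,h_b(X),X)$. The total is at most $2\varepsilon$.

*Proof of (5):* If $a>0$, then (3) and (9), with $m=a-1$ and $w=\lambda$, give

$$P\big(\sigma(X|Y)\ge a-s\big)\ge4\varepsilon-2^{-\lambda}-\eta\ge3\varepsilon .$$

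If $a=0$, the event on the left is certain. In either case, its intersection with $\{\sigma(X)\le H+s\}$ and $\{d(X,Y)\le D\}$ has probability at least $\varepsilon$, by (11) and (1). Here $3\varepsilon\le1$ may be assumed, since Theorem I.3 is trivial for $K\le20$. On this intersection,

$$\imath(X;Y)\le H-a+2s\le b-a+8s\le\ell+8s .$$

## Appendix B. Error analysis for the source code: proof of (6)

Let $Q=P(\cdot\mid E)$. By (5), $P\ge\varepsilon Q$ and $\mathrm{KL}(Q\|P)\le\log K\le s$. Hence

$$
G:=\mathrm{KL}(Q_{XY}\|P_X\times Q_Y)
=\mathbb E_Q\,\imath(X;Y)+\mathrm{KL}(Q_{X|Y}\|P_{X|Y}\mid Q_Y)\le\ell+9s.\tag{12}
$$

**Case 1: $\ell<10Ks$.** Here $G\le19Ks\le57\lambda K^{3/2}\sqrt n$. This is at most $\varepsilon^2n$ for large $\lambda$, because $n\ge\lambda^3K^7$.

For fixed $y$, the quantity $d(X,y)$ is, under $P_X$, an average of $n$ independent variables in $[0,1]$. Hoeffding's lemma and the variational formula for relative entropy give

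$$\mathbb E_{P_X}d(X,y)\le\mathbb E_{Q_{X|y}}d(X,y)+\sqrt{\mathrm{KL}(Q_{X|y}\|P_X)/n}.$$

Averaging over $Q_Y$ and using Jensen's inequality yields $\mathbb E_{P_X\times Q_Y}d\le D+\varepsilon$.

By Markov's inequality, the event $d\le D+2\varepsilon$ has probability at least $\varepsilon/(D+2\varepsilon)\ge\varepsilon/2$ under $P_X\times Q_Y$. Since $P_Y\ge\varepsilon Q_Y$, the null code succeeds with probability at least $\varepsilon^2/2\ge\beta/16$.

**Case 2: $\ell\ge10Ks$.**

*Deleting a group of letters:* The measure $P_X$ is a product over the $K$ groups. Han's inequality for relative entropies [21, Section 4.6], applied for each value of $Y$, gives

$$\sum_{t=1}^K\mathrm{KL}(Q_{X^{(t)}Y}\|P_{X^{(t)}}\times Q_Y)\le(K-1)G .$$

Choose $t$ with the smallest term and put $V=X^{(t)}$. The identity in (12), with $V$ in place of $X$, shows that

$$\mathbb E_Q\,\imath(V;Y)\le(1-1/K)(\ell+9s)\le\ell-s .$$

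The variable $\imath(V;Y)+\rho$ is nonnegative, and $\ell\le\rho$. Markov's inequality therefore gives

$$Q\big(\imath(V;Y)\le\ell-s+1\big)\ge\frac1{\ell-s+\rho+1}\ge\frac1{2\rho}.$$

Now $\imath(V;Y)=\sigma(Y)-\sigma(Y|V)$, and $\lfloor\sigma(Y|V)\rfloor$ takes at most $\rho+1$ values. So for some integer $0\le u\le\rho$, the event

$$E'=\{d(X,Y)\le D,\ \ \sigma(Y|V)\ge u,\ \ \sigma(Y)\le u+\ell-s+2\}$$

has $P(E')\ge\varepsilon/(2\rho(\rho+1))\ge\beta$. It will be shown that code $(t,u)$ satisfies (6).

*Three experiments:* Put $\pi(f|v,h)=P(h_u(Y)=f\mid V=v)$. Let $d'(V,\hat Y)$ be $1/n$ times the total distortion on the undeleted positions. Define

$$\mathcal S=\{\pi(F|V,h)\le4\cdot2^{-u},\ \ d'(V,\hat Y)\le D\}.$$

In each experiment below, the message and $\hat Y$ are obtained from $(h,F,Y')$ as in code $(t,u)$.

In the first experiment, $(X,Y)\sim P$, $F=h_u(Y)$ and $Y'=Y$. For every $(x,y)\in E'$,

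$$\mathbb E_h\,\pi(h_u(y)|v,h)\le P(y|v)+2^{-u}\le2\cdot2^{-u}.$$

So, given $E'$, the first condition in $\mathcal S$ holds with probability at least $1/2$. The decoder receives $h_{u+\ell}(Y)$. By (9), the event $E'\cap\{\hat Y\ne Y\}$ has probability at most $2^{2-s}+\eta$. Thus $\mathcal S$ has probability at least $\beta/2-2^{2-s}-\eta$.

In the second experiment, $(V,h,F)$ has the same law, but $Y'=\mathsf{Post}_{Y|V}(V,F)$. The law of $(V,h,F,Y')$ changes by at most $\eta$. So $\mathcal S$ has probability at least $\beta/2-2^{2-s}-2\eta\ge\beta/4$.

The third experiment is code $(t,u)$ itself. It differs from the second only in that $F=f$ has conditional probability $2^{-u}$ in place of $\pi(f|V,h)$. On $\mathcal S$, the ratio of these two numbers is at least $1/4$. So $\mathcal S$ has probability at least $\beta/16$.

The deleted positions add at most $2\varepsilon$ to the distortion. This proves (6).

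## Appendix C. Learning the parameter: proof of (2)

There is nothing to learn if $\tau=0$. Otherwise let $R_1,R_2,\dots$ be records, which are i.i.d. given $\theta$, and write $R^\nu=(R_1,\dots,R_\nu)$. The quantities

$$I(\theta;R_{\nu+1}\mid R^\nu)=H(R_{\nu+1}\mid R^\nu)-H(R_1\mid\theta)$$

are non-increasing in $\nu$, by exchangeability. Their sum is at most $H(\theta)\le\tau$. The term with $\nu=N$ is therefore at most $\tau/N$.

Let $\bar P$ be the conditional law of $R_{N+1}$ given $R^N$. The term with $\nu=N$ equals $\mathbb E\,\mathrm{KL}(P_\theta\|\bar P)$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\,\mathrm{TV}(P_\theta,\bar P)\le\sqrt{\tau/(2N)}=\varepsilon/2 .$$

Let $\theta''$ be an exact sample from the posterior given $R^N$. The pair $(\theta'',R^N)$ has the same law as $(\theta,R^N)$. Hence $\theta''$ is good with probability at least $1-\varepsilon$. The triangle inequality through $\bar P$ also gives $\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta''})\le\varepsilon$.

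Finally, the laws of $(\theta,R^N,\theta')$ and $(\theta,R^N,\theta'')$ differ by the error of $\mathsf{Post}$ on the learning task, which is at most $\varepsilon$. Both inequalities in (2) follow.
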